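# Contour Learning for Polynomial Surfaces with Near-Normal Predictors: A Square-Root Law and Its Failure Without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction rests on the premise that the central subspace is easier to find than the response surface. We determine how much easier it is when the structural dimension $q$ is a fixed fraction of the number $p$ of predictors. The surface is a polynomial of fixed degree $k\ge7$, with signal of order at least $1/q$ in every relevant direction. The error is normal, and the unknown predictor density is within a factor $1\pm\eta$ of the standard normal density, with $\eta\le1/2$. Estimating the surface then takes order $p^k$ observations.

If the predictor is elliptical, with unknown center, shape and radial law, the minimax sample size for exhaustive estimation of the central subspace has exact order $p^{(k+1)/2}$. It is attained by a form of contour regression with a polynomial window. If ellipticity alone is dropped, the minimax sample size is $p^k$ up to logarithmic factors, for every fixed $\eta>0$. In this model a saving by a power of $p$ survives non-ellipticity only when $\eta$ is polynomially small.

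## 1 Introduction and Background

Consider the regression of a response $Y$ on a predictor $X\in\mathbb R^p$. The *central subspace* $\mathcal S_{Y|X}$ is the smallest subspace such that $Y$ and $X$ are independent given the projection of $X$ on it (Cook, 1998). Its dimension $q$ is the *structural dimension*. We measure the error of an estimate by
$$\operatorname{dist}(\mathcal S,\mathcal T)=\|P_{\mathcal S}-P_{\mathcal T}\|,$$
the spectral distance between orthogonal projections. A small distance means that the estimate is *exhaustive*: no relevant direction has been missed.

Global methods work with moments and never fit a response surface. They include sliced inverse regression (Li, 1991), principal Hessian directions (Li, 1992), and the contour regression of Li, Zha and Chiaromonte (2004, 2005), which compares pairs of observations to find directions along which the response does not vary. Their theory relies on ellipticity of $X$ or related conditions. Local methods (Xia, Tong, Li and Zhu, 2002; Dalalyan, Juditsky and Spokoiny, 2008) avoid ellipticity, but they fit the surface along the way.

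Li, Zha and Chiaromonte (2004) stress three attractions of the contour approach: it bypasses the surface, it applies whatever the values of $p$ and $q$, and it tolerates departures from ellipticity. This raises two questions. How many observations can be saved by bypassing the surface? Can any method keep that saving when ellipticity fails? Both questions matter most for large $q$, since that is when the surface is expensive.

Existing results do not answer them. Liu and Liao (2020) bound the error of contour regression for spherical predictors, with a parametric rate when the variance along lines is known. For polynomial surfaces of degree $k$ and normal predictors, Yuan, Xu, Kpotufe and Hsu (2023) obtain an error of order $n^{-1/2}$ with a prefactor $p^k$. Chen and Meka (2020), Damian, Lee and Bruna (2025), and Latourelle-Vigeant and Misiakiewicz (2026) give much finer bounds in $p$, treating $q$ as fixed. Huang, Tian and Lin (2023) allow large $q$, for regressions whose signal is visible to sliced inverse regression.

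We answer both questions in the following model. Let $\gamma$ be the standard normal law on $\mathbb R^p$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Suppose that
$$Y=m(X)+\epsilon,\qquad m\in\mathcal P_k,\quad\|m\|\le1,\quad\epsilon\sim N(0,1)\text{ independent of }X.\tag{1}$$
When $X$ has a positive density, $\mathcal S_{Y|X}$ is the range of the gradient outer product (Samarov, 1993)
$$\Gamma(m)=\int\nabla m\,\nabla m^T\,d\gamma .$$
Its trace is at most $k$, so its smallest nonzero eigenvalue is at most $k/q$. We ask for this largest possible order:
$$\Gamma(m)\text{ has rank }q\text{, and its nonzero eigenvalues are at least }\lambda/q.\tag{2}$$
Here $\lambda\in(0,1/(1600k)]$ is a fixed constant.

For $0\le\eta\le1/2$, let $\mathcal M_\eta$ be the class of laws satisfying (1) and (2) in which $X$ has a density $\pi$ with respect to $\gamma$ such that $|\pi-1|\le\eta$. Let $\mathcal E_\eta\subset\mathcal M_\eta$ consist of the laws in which $X$ is elliptical. For either class, $n^*(\cdot)$ is the least sample size at which some estimator is within distance $1/10$ of $\mathcal S_{Y|X}$ with probability at least $3/4$, under every law in the class. The estimator may know $p,q,k,\lambda$ and $\eta$.

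**Theorem 1.1** *Fix $k\ge7$, and let $p\to\infty$ with $q/p\to\rho\in(0,1)$. The following hold for large $p$, with positive constants $c,C$ independent of $p$.*

*(a) For every $\eta\in[0,1/2]$,*
$$c\,p^{(k+1)/2}\le n^*(\mathcal E_\eta)\le C\,p^{(k+1)/2}.$$

*(b) For every fixed $\eta\in(0,1/2]$,*
$$p^k/(\log p)^C\le n^*(\mathcal M_\eta)\le C\,p^k\log p.$$

*(c) If $\eta=\eta_p\in(0,1/2]$, then $n^*(\mathcal M_\eta)=p^{k-o(1)}$ if and only if $\eta_p=p^{-o(1)}$.*

In both classes, estimating the surface takes order $p^k$ observations (Section 5). Under ellipticity the contours therefore cost $\sqrt p$ times the square root of what the surface costs. Without it, no method saves more than a power of $\log p$ in the worst case. We also give bounds for $q$ much smaller than $p$.

The closest precedents concern scalar functionals. The explained variance of a linear model with $N$ covariates can be estimated from about $\sqrt N$ observations when the covariance is known, and this saving largely disappears when it is unknown (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Aronow and Lopatto (2026) show that a rough design density slows variance estimation in fixed dimension. Our Theorem 4.1 shares with those lower bounds the idea of choosing the design and the signal together. Here the target is a subspace, the features are polynomials in only $p$ variables, and the design must be uniformly close to normal.

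Unless stated otherwise, $c$ and $C$ below are positive constants depending only on $k$ and $\lambda$.

## 2 Hermite Contour Regression

Contour regression combines a measure of response variation between two observations with a matrix built from their predictors. We use the squared response difference and a matrix window adapted to $\mathcal P_k$, with $k\ge2$.

Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto $\mathcal P_k$. Let $K$ be the reproducing kernel of $\mathcal P_k$, so that $\langle F,K(\cdot,x)\rangle=F(x)$ for $F\in\mathcal P_k$. The window is the Hessian
$$W(x,\tilde x)=\nabla_x^2K(x,\tilde x).$$
If $X\sim\gamma$ and $(\tilde X,\tilde Y)$ is an independent copy of $(X,Y)$, then
$$\Gamma(m)=\tfrac12E\big[(Y-\tilde Y)^2\,W(X,\tilde X)\big].\tag{3}$$

To verify this, define for triples $a=(a_0,a_1,a_2)$ and $b=(b_0,b_1,b_2)$ in $\mathcal P_k$ the matrix
$$B(a,b)=\tfrac12\langle a_2,\nabla^2b_0\rangle-\langle a_1,\nabla^2b_1\rangle+\tfrac12\langle a_0,\nabla^2b_2\rangle,\tag{4}$$
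with inner products taken entrywise. Expanding the square shows that the right side of (3) is $B(a,a)$ for $a=(1,m,\Pi(m^2+1))$. The first term of (4) vanishes. Integration by parts gives
$$\langle1,\nabla^2\Pi(m^2+1)\rangle=\langle xx^T-I,m^2\rangle=\langle1,\nabla^2(m^2)\rangle=2\Gamma(m)+2\langle m,\nabla^2m\rangle,$$
and (3) follows.

**Example 2.1** For $k=2$ the window is $\tilde x\tilde x^T-I$. For the U-shaped surface $m(x)=x_2^2/2$ in $\mathbb R^2$, both sides of (3) equal $\operatorname{diag}(0,1)$. The null vector is the contour direction.

For an elliptical predictor we first standardize and then reweight the radius, in the spirit of Cook and Nachtsheim (1994). Let $\varphi=(\varphi_0,\dots,\varphi_{2k})^T$, with $\varphi_0=1$, be an $L^2(\gamma)$-orthonormal basis of the polynomials of degree at most $2k$ in $|z|^2$. Split the sample into four blocks of size $n$. *Hermite Contour Regression* (HCR) proceeds as follows.

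- Compute the mean $\hat\mu$ and variance matrix $\hat\Sigma$ of block 1. Put $\hat Z=\hat\Sigma^{-1/2}(X-\hat\mu)$.
- Let $\hat M$ be the average of $\varphi(\hat Z)\varphi(\hat Z)^T$ over block 2. Define the weight $\hat w=(1,0,\dots,0)\hat M^{-1}\varphi$.
- With $i$ running over block 3 and $j$ over block 4, compute
$$\hat\Gamma=\frac1{2n^2}\sum_{i,j}\hat w(\hat Z_i)\,\hat w(\hat Z_j)\,(Y_i-Y_j)^2\,W(\hat Z_i,\hat Z_j).\tag{5}$$
- Multiply the $q$ leading eigenvectors of $\hat\Gamma$ by $\hat\Sigma^{-1/2}$, and let $\hat{\mathcal S}$ be their span.

If a matrix to be inverted is singular, the output is arbitrary. For fixed $k$ the computation is polynomial in $n$ and $p$.

Pairwise Hermite statistics were used for fixed $q$ by Damian, Lee and Bruna (2025). The feature of (5) that gives the exact order here is that both derivatives fall on one member of the pair. The other member then enters only through polynomials of degree $k-2$.

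## 3 Exhaustiveness under Ellipticity

**Theorem 3.1** *Let $k\ge2$, $1\le q<p$ and $n\ge Cp^4$. Under every law in $\mathcal E_{1/2}$, with probability at least $0.9$, HCR satisfies*
$$\operatorname{dist}(\hat{\mathcal S},\mathcal S_{Y|X})\le Cq\left(\frac p{\sqrt n}+\frac{p^{(k-1)/2}}n\right).$$

We use standard facts about a polynomial $F\in\mathcal P_l$ (Janson, 1997). Hypercontractivity states that
$$\|F\|_{L^s(\gamma)}\le(s-1)^{l/2}\|F\|,\qquad s\ge2.\tag{6}$$
This also holds for vector-valued $F$, and it implies $\|FG\|\le C\|F\|\|G\|$ for polynomials of bounded degree. For a unit vector $v$, the adjoint of the derivative $\partial_v$ is $\partial_v^*=v^Tx-\partial_v$. The Hermite expansion gives
$$\sum_{i=1}^p\|\partial_iF\|^2\le l\|F\|^2,\qquad\|\partial_v^*F\|^2\le(l+1)\|F\|^2.\tag{7}$$

Write $\|\cdot\|_F$ for the Frobenius norm. If $h(x)=Ax+a$ and $\tau=\|A\|_F+|a|$ is bounded by a constant, then
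$$\|F(\cdot+h(\cdot))-F\|\le C\tau\|F\|,\tag{8}$$
where $C$ depends on $l$ and that constant. Indeed, the $j$th Taylor term is at most $\|\nabla^jF(x)\|_F|h(x)|^j$ in absolute value, and $\int|h|^2d\gamma\le\tau^2$. Now apply Cauchy–Schwarz, (6) and (7).

**Lemma 3.1** *Let the law belong to $\mathcal E_{1/2}$, and let blocks 1 and 2 have size $n\ge Cp^2$. With probability at least $0.95$ the following hold, where expectations are over a new observation.*

*(i) The spectrum of $\hat\Sigma$ lies in $[1/4,2]$, and $\|\hat w\|\le C$.*

*(ii) For $F\in\mathcal P_l$, $c_l\|F\|^2\le EF(\hat Z)^2\le C_l\|F\|^2$.*

*(iii) For $F\in\mathcal P_{4k}$, $|E[\hat w(\hat Z)F(\hat Z)]-\langle1,F\rangle|\le Cpn^{-1/2}\|F\|$.*

*(iv) The polynomial $f(z)=m(\hat\mu+\hat\Sigma^{1/2}z)$ has $\|f\|\le C$. The range of $\Gamma(f)$ is $\hat\Sigma^{1/2}\mathcal S_{Y|X}$, and its nonzero eigenvalues are at least $c/q$.*

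PROOF. Let $\mu$ and $\Sigma$ be the mean and variance of $X$. The density bounds give $I/2\preceq\Sigma\preceq3I/2$. Bessel's inequality for $\pi-1$ gives $|\mu|+\|\Sigma-I\|_F\le C$. The coordinates of $X$ have bounded fourth moments, so with probability at least $0.98$,
$$|\hat\mu-\mu|+\|\hat\Sigma-\Sigma\|_F\le Cp/\sqrt n.$$
On symmetric matrices with spectrum in $[1/4,2]$, the maps $A\mapsto A^{\pm1/2}$ are Lipschitz in Frobenius norm. Hence the true and estimated standardizations, and their inverses, all have the form $x+h(x)$ with $\tau\le C$. By (8), composition with any of them changes the norm of a polynomial by at most a constant factor, in either direction.

This proves (ii), and the same statement for $Z=\Sigma^{-1/2}(X-\mu)$. Applied to $m$ and its directional derivatives, it shows that $\|f\|\le C$ and that $\Gamma(f)$ lies between two constant multiples of $\hat\Sigma^{1/2}\Gamma(m)\hat\Sigma^{1/2}$. This proves (iv).

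The matrix $M=E\varphi(Z)\varphi(Z)^T$ therefore satisfies $cI\preceq M\preceq CI$. The weight $w=(1,0,\dots,0)M^{-1}\varphi$ has $E[w(Z)\varphi(Z)]=\int\varphi\,d\gamma$. By ellipticity $Z$ is spherical, and the average of any $F\in\mathcal P_{4k}$ over the orthogonal group is in the span of $\varphi$. Thus
$$E[w(Z)F(Z)]=\langle1,F\rangle.$$

Finally, $\hat Z=Z+h(Z)$ with $\tau\le Cp/\sqrt n$. By (8) and Chebyshev's inequality, $\|\hat M-M\|\le Cp/\sqrt n$ with conditional probability at least $0.98$. Then $\|\hat w-w\|\le Cp/\sqrt n$, which completes (i). Applying (8) to $\hat wF$ gives (iii). □

**Lemma 3.2** *Let $A$ be a random symmetric $p\times p$ matrix with $E(v^TAv)^2\le1$ for all unit $v$, and $E\|A\|_F^8\le p^8$. If $n\ge p^4$, the average $\bar A$ of $n$ independent copies satisfies $E\|\bar A-EA\|\le C\sqrt{p/n}$.*

PROOF. The part of $A$ on which $\|A\|_F>pn^{1/8}$ contributes at most $2pn^{-7/8}$. For the rest, apply Bernstein's inequality to $v^TAv$ over a $1/4$-net of the sphere with at most $9^p$ points. This gives the bound $C(\sqrt{p/n}+p^2n^{-7/8})$. The first term dominates when $n\ge p^4$. □

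PROOF OF THEOREM 3.1. Condition on blocks 1 and 2, assuming the conclusions of Lemma 3.1. All moment bounds below follow from parts (i), (ii) and (iv), together with (6).

For $l=0,1,2$, let $a_l$ and $b_l$ be the averages of $\hat w(\hat Z)Y^lK(\cdot,\hat Z)$ over blocks 3 and 4. By the reproducing property, $\hat\Gamma=B(a,b)$. Let $\bar a_l$ be the common mean of $a_l$ and $b_l$. For $F\in\mathcal P_k$,
$$\operatorname{var}\langle a_l,F\rangle\le C\|F\|^2/n.\tag{9}$$

By part (iii), each component of $\bar a$ is within $Cp/\sqrt n$ of the corresponding component of $(1,f,\Pi(f^2+1))$. By (7), $\|\langle F,\nabla^2G\rangle\|_F\le k\|F\|\|G\|$ on $\mathcal P_k$. The calculation that proved (3) therefore gives
$$\|B(\bar a,\bar a)-\Gamma(f)\|\le Cp/\sqrt n.$$

Up to its constant coefficient, each of the three terms of $B(a,b)-B(\bar a,\bar a)$ has the form
$$\langle a_l-\bar a_l,\nabla^2\bar a_j\rangle+\langle g,\nabla^2(b_j-\bar a_j)\rangle,\tag{10}$$
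where $l+j=2$ and $g$ is the projection of $a_l$ on $\mathcal P_{k-2}$. The first matrix is a centered average of copies of $\hat w(\hat Z)Y^l\nabla^2\bar a_j(\hat Z)$. Its expected Frobenius norm is at most $C/\sqrt n$.

Given block 3, the second matrix is a centered average of copies of
$$A=\hat w(\hat Z)\,Y^j\,\big(\partial_s^*\partial_t^*g(\hat Z)\big)_{s,t\le p},$$
because $\partial_s^*\partial_t^*g\in\mathcal P_k$. For unit $v$ we have $v^TAv=\hat w(\hat Z)Y^j(\partial_v^*)^2g(\hat Z)$. So (7) gives
$$E(v^TAv)^2\le C\|g\|^2,\qquad E\|A\|_F^8\le Cp^8\|g\|^8.$$
Lemma 3.2 bounds the conditional expected norm of the second matrix by $C\|g\|\sqrt{p/n}$. By (9), $E\|g\|^2\le C(1+p^{k-2}/n)$. Altogether,
$$E\|\hat\Gamma-\Gamma(f)\|\le C\big(p/\sqrt n+p^{(k-1)/2}/n\big).$$

Apply Markov's inequality, and then the Davis–Kahan theorem with the eigenvalue gap $c/q$. Multiplication by $\hat\Sigma^{-1/2}$ increases distances between subspaces by at most its condition number, which is bounded. □

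When $q$ is much smaller than $p$, a square-root bound in terms of $q^k$ is available at the cost of a search over subspaces.

**Theorem 3.2** *For $k\ge2$ and $2\le q<p$,*
$$n^*(\mathcal E_{1/2})\le C\big(p^2q^2+p\,q^{k/2+2}\log q\big).$$

PROOF. Run the first two steps of HCR with blocks of size $Cp^2q^2$, and work in the coordinates $\hat Z$. Let $\mathcal S$ be the range of $\Gamma(f)$. For a $q$-dimensional subspace $\mathcal T$, let $\Pi_{\mathcal T}$ project onto the members of $\mathcal P_k$ that depend only on $P_{\mathcal T}z$. The mean variance of $f$ along flats orthogonal to $\mathcal T$ is
$$V(\mathcal T)=\|f\|^2-\|\Pi_{\mathcal T}f\|^2.$$
A Hermite basis adapted to $\mathcal T$ shows that $V(\mathcal T)\le\operatorname{tr}\{(I-P_{\mathcal T})\Gamma(f)\}\le kV(\mathcal T)$. Hence
$$(c/q)\operatorname{dist}(\mathcal T,\mathcal S)^2\le V(\mathcal T)\le C\operatorname{dist}(\mathcal T,\mathcal S)^2.\tag{11}$$

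Form $a_1,b_1$ as before from two further blocks of size $n$. By (9), $\langle\Pi_{\mathcal T}a_1,\Pi_{\mathcal T}b_1\rangle$ has variance at most $C(1/n+q^k/n^2)$. Its bias for $\|\Pi_{\mathcal T}f\|^2$ is controlled by Lemma 3.1(iii). Given a small constant $\delta$, we can therefore take $n=Cq^{k/2+1}$, with large enough constants in both block sizes, so that its error is at most $\delta/q$ with probability $0.9$.

The $q$-dimensional subspaces have a $\sqrt{\delta/q}$-net of size at most $\exp(Cpq\log q)$. The median over $Cpq\log q$ independent pairs of blocks has error at most $\delta/q$ throughout the net, with probability $0.95$. Its maximizer over the net has $V\le C'\delta/q$, with $C'$ independent of $\delta$. Choose $\delta$ small, use (11), and transform back. □

The lower bounds use random polynomials in the first $d=q-1$ coordinates $x_\circ$ of $x$. Put $R=|x_\circ|/\sqrt d$ and $\omega=x_\circ/|x_\circ|$. The spherical harmonics of degree $l$ have dimension $N_l\asymp d^l$. Let $(\phi_{li})$ be an orthonormal basis for the uniform probability on the sphere, and set
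$$H_l(x)=R^lN_l^{-1/2}\sum_i\xi_{li}\,\phi_{li}(\omega),$$
with independent standard normal coefficients $\xi_{li}$. Then $H_l$ is a homogeneous harmonic polynomial, and so has pure Hermite degree $l$. Its covariance is $(R\tilde R)^lQ_l(\omega,\tilde\omega)$, where $Q_l=N_l^{-1}\sum_i\phi_{li}(\omega)\phi_{li}(\tilde\omega)$ satisfies
$$Q_l(\omega,\omega)=1,\qquad EQ_l(\omega,\tilde\omega)^2=1/N_l\tag{12}$$
for independent uniform $\omega,\tilde\omega$. We also use the fixed quadratic
$$m_*(x)=(|x_\circ|^2-d)/\sqrt{8d},$$
which has norm $1/2$ and gradient $x_\circ/\sqrt{2d}$.

**Theorem 3.3** *For $k\ge5$ and $\min(q,p-q)\ge C$,*
$$n^*(\mathcal E_0)\ge c\sqrt{(p-q)\,q^k}.$$

PROOF. Choose $e^{c(p-q)}$ unit vectors $v$ in the last $p-d$ coordinates, with pairwise inner products at most $1/2$ in absolute value. The subspaces $\mathbb R^d\oplus\operatorname{span}(v)$ are at mutual distance at least $\sqrt3/2$.

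Let $\mathcal J$ consist of the powers of two $j=1,2,4,\dots$ with $2j\le k-3$. Its largest member $J$ has $4J\ge k-2$. Put $c_1=-1/2$ and $c_{2j}=-c_j^2/2$. With $\zeta=v^Tx/\sqrt d$ and $b=1/(20\sqrt k)$, define
$$m_v=m_*+bh_v,\qquad h_v=\zeta H_{k-1}+\sum_{j\in\mathcal J}(R^{2j}+c_j\zeta^{2j})H_{k-2j}.$$
The coefficients $c_j$ make the prior variance telescope:
$$E\,h_v(x)^2=|\mathcal J|R^{2k}+c_J^2\,\zeta^{4J}R^{2k-4J}.\tag{13}$$
Thus a single observation says almost nothing about $v$.

*Membership.* By (13), $E\|h_v\|^2\le k$ for large $d$. So $\|m_v\|\le1$ with probability at least $0.99$. Let $u=u_\circ+\theta v$ be a unit vector with $u_\circ\in\mathbb R^d$. The function $\partial_uh_v$ involves only spherical harmonics of degree at least 2 in $\omega$, and terms odd in $\zeta$ integrate to zero. Therefore
$$\langle\partial_um_v,u_\circ^Tx\rangle=\frac{|u_\circ|^2}{\sqrt{2d}},\qquad\langle\partial_um_v,H_{k-1}\rangle=\frac{\theta b\|H_{k-1}\|^2}{\sqrt d}+u_\circ^T\chi,$$
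where $\chi=\langle\nabla_{x_\circ}(m_v-b\zeta H_{k-1}),H_{k-1}\rangle$.

The two factors in $\chi$ are independent, so $E|\chi|^2\le C/N_{k-1}=o(1/d)$. Also $\|H_{k-1}\|\to1$ in probability. Use the first identity when $|u_\circ|^2\ge1/2$, and the second otherwise. With probability tending to one, $\|\partial_um_v\|^2\ge b^2/(4d)$ for all such $u$. Hence (1) and (2) hold with probability at least $0.98$.

*Information.* Given the predictors, the responses are jointly normal under this prior. Compare their law with the one obtained by setting $\zeta=0$, which does not depend on $v$. The means agree. Let $\Delta$ be the difference of the covariance matrices. Both matrices dominate $I$, so the Kullback–Leibler divergence is at most $\|\Delta\|_F^2/2$.

Under $\gamma$, the variables $R,\omega,\zeta$ are independent. By (13), $E\Delta_{ii}^2\le Cd^{2-k}$. By (12), for $i\ne i'$,
$$E\Delta_{ii'}^2\le C\Big(\frac{d^{-2}}{N_{k-1}}+\sum_{j\in\mathcal J}\frac{d^{-2j}}{N_{k-2j}}\Big)\le Cd^{-k}.$$
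The mutual information between a uniformly chosen $v$ and $n$ observations is therefore at most $C(nd^{2-k}+n^2d^{-k})$.

If $n\le c\sqrt{(p-q)q^k}$ with $c$ small, this is a small multiple of $p-q$. By Fano's inequality, $v$ cannot be identified with probability $1/2$. A successful estimator would identify it with probability at least $0.98\times3/4$. □

## 4 Limits of Robustness against Non-ellipticity

We now show that a small departure from ellipticity can hide a relevant direction until the sample is almost large enough to fit the surface. This happens even if $q-1$ of the directions are known and the remaining one enters linearly.

The construction links the response to the remaining coordinate through a chain of $r$ unknown polynomials. The design makes consecutive members of the chain slightly correlated. Information about the hidden coefficient must pass through every member, and each passage multiplies the signal by about $\sqrt{n/q^k}$.

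**Theorem 4.1** *Let $k\ge3$, $C\le q<p$ and $0<\eta\le1/2$. Put*
$$\alpha=\frac{\eta}{(\log q)^{k+3}},\qquad r=\Big\lfloor\frac{\log q}{2\log(1/\alpha)}\Big\rfloor.$$
*If $r>k$, then*
$$n^*(\mathcal M_\eta)\ge\frac{q^{k-k/r}}{(\log q)^{k+2}}.$$

We need a bound on the covariance matrix of $H_k$ at the sample points,
$$\Omega=\big((R_iR_j)^kQ_k(\omega_i,\omega_j)\big)_{i,j\le n}.$$

**Lemma 4.1** *Let $n,q\to\infty$ with $4n\le N_k$. Uniformly over predictor densities $\pi\le2$,*
$$\|\Omega-I\|=O_P\Big(\sqrt{n(\log q)^{k+1}/q^k}+\sqrt{(\log q)/q}\Big).$$

PROOF. By rejection sampling, with probability tending to one the sample is a subset of $4n$ independent draws from $\gamma$. Taking a principal submatrix cannot increase the norm, so it suffices to treat $\pi=1$.

We use Theorem 5.62 of Vershynin (2012). If $A_1,\dots,A_n\in\mathbb R^N$, with $n\le N$, are independent, isotropic and of length $\sqrt N$, then
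$$E\big\|N^{-1}(A_i^TA_j)_{i,j}-I\big\|\le C\sqrt{\frac{\nu\log n}N},\qquad\nu=\frac1NE\max_j\sum_{i\ne j}(A_i^TA_j)^2.$$

Take $A_j=(\phi_{ki}(\omega_j))_i$. Inequality (6) holds on the sphere for harmonics of degree $k$. Indeed, the Gaussian norms of their homogeneous extensions factor into radial and angular parts, and the radial $L^s$ norm dominates the radial $L^2$ norm. Apply this to $\sqrt{N_k}\,Q_k(\cdot,\omega_j)$, which has norm one, with $s$ of order $\log n$. We get $\nu\le Cn(\log n)^k$, which gives the first term of the bound.

Chi-square concentration gives $\max_i|R_i^k-1|=O_P(\sqrt{(\log q)/q})$, which gives the second. □

PROOF OF THEOREM 4.1. Let $n$ be the integer part of the claimed bound. It suffices to rule out this sample size, since observations can be discarded. All limits below are as $q\to\infty$, uniformly in the allowed $p$ and $\eta$. Note that $r+1\le\log q$ and $\alpha^r\ge q^{-1/2}$.

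*Step 1: the laws.* Let $G=(g_1,\dots,g_r)$ consist of independent copies of $H_k$, with joint law $P_0$. Put
$$u(x)=(g_1(x),\dots,g_r(x),x_q)^T.$$
Let $A$ be the tridiagonal matrix of order $r+1$ with ones on the diagonal and $\alpha$ beside it. Then $I/2\preceq A\preceq3I/2$ and $\|A^{-1}-I\|\le4\alpha$. With $L=(\log q)^{k+1}$, define
$$\psi_0(u)=\exp\{-\tfrac12u^T(A^{-1}-I)u\},\qquad\psi(u)=\begin{cases}\psi_0(u)&\text{if }\max_ju_j^2\le L,\\1&\text{otherwise.}\end{cases}$$
We have $|\log\psi|\le2\alpha L\log q\le\eta/4$. So, for every $G$, the density
$$\pi_G(x)=\psi(u(x))/z(G),\qquad z(G)=\int\psi(u(x))\,d\gamma(x),$$
satisfies $|\pi_G-1|\le\eta$.

Let $b=1/12$, let $\vartheta=b(A^{-1})_{1,r+1}$, and write $e_j$ for coordinate vectors. Take the surface
$$m_G(x)=m_*(x)+b\,e_1^TA^{-1}u(x)+\vartheta x_{q+1}.$$
Its linear part is $\vartheta(x_q+x_{q+1})$. By the cofactor formula, $\vartheta=b(-\alpha)^r/\det A$. Since $0<\det A\le1$, we have $\vartheta^2\ge b^2/q$.

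The matrix $\Gamma$ is additive over Hermite degrees, and the three parts of $m_G$ have degrees 1, 2 and $k\ge3$. Thus (2) holds, with central subspace
$$\mathcal S_+=\mathbb R^d\oplus\operatorname{span}(e_q+e_{q+1}).$$
The absolute row sums of $A^{-1}$ are at most 2. On the event $\mathcal B=\{\max_j\|g_j\|\le2\}$ we therefore have $\|m_G\|\le1/2+6b=1$, and the law belongs to $\mathcal M_\eta$.

Changing the sign of the $q$th coordinate of $X$ gives another member of $\mathcal M_\eta$. Its central subspace is $\mathcal S_-=\mathbb R^d\oplus\operatorname{span}(-e_q+e_{q+1})$, at distance 1 from $\mathcal S_+$. We shall find a prior under which this sign change is undetectable.

*Step 2: the prior.* Draw $G$ from the law proportional to $z(G)^nP_0(dG)$. Chi-square concentration gives $P_0(\mathcal B^c)\le re^{-cN_k}$. Since $|\log z(G)|\le1$ and $n=o(N_k)$, the prior probability of $\mathcal B^c$ is at most $re^{2n-cN_k}\to0$.

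Let $\mathbb P$ be the joint law of $G$ and the sample. Define a base law by drawing $G\sim P_0$, drawing $X_i\sim\gamma$ independently, and setting $Y_i=m_G(X_i)+\epsilon_i$. The normalizing constants cancel, so the density of $\mathbb P$ with respect to the base law is proportional to $\prod_i\psi(u(X_i))$.

Put $\delta=q^{-k/(2r)}/12$, and consider the events
$$\mathcal A=\{\|\Omega-I\|\le\delta\},\qquad\mathcal C=\Big\{\max_{i,j}u_j(X_i)^2\le L\Big\}.$$
Apply Lemma 4.1 conditionally on $G$. Its first term is $o(\delta)$ by the choice of $n$, and its second is $o(\delta)$ because $r\ge k+1$. Hence $\mathbb P(\mathcal A)\to1$.

On $\mathcal B$, (6) and Markov's inequality give $\gamma(u_j^2>L)\le\exp(-cL^{1/k})$. This is smaller than any power of $1/q$. A union bound gives $\mathbb P(\mathcal C)\to1$.

*Step 3: removing the truncation.* Let $\mathbb Q$ have density proportional to $1_{\mathcal A}\prod_i\psi_0(u(X_i))$ with respect to the base law. Condition on the first $d$ coordinates of all the predictors. These determine $\Omega$.

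Let $U$ be the $n\times(r+1)$ matrix with rows $u(X_i)^T$. Under the base law its columns are independent. The first $r$ have law $N(0,\Omega)$, and the last has law $N(0,I)$. Write $\Omega=O\operatorname{diag}(\kappa_i)O^T$ with $O$ orthogonal. The factor
$$\prod_i\psi_0(u(X_i))=\exp\{-\tfrac12\operatorname{tr}U(A^{-1}-I)U^T\}$$
is unchanged when $U$ is replaced by $O^TU$. Under $\mathbb Q$, the rows of $O^TU$ are therefore independent centered normal vectors, with precision matrices
$$A^{-1}+t_iD,\qquad t_i=\kappa_i^{-1}-1,\quad D=\operatorname{diag}(1,\dots,1,0).\tag{14}$$

On $\mathcal A$ we have $|t_i|\le2\delta\le1/6$, so these matrices lie between $I/2$ and $3I$. In particular $\mathbb Q$ is well defined, and the entries of $U$ have conditional variance at most 2. Hence $\mathbb Q(\mathcal C)\to1$.

The laws $\mathbb P$ and $\mathbb Q$ agree after conditioning on $\mathcal A\cap\mathcal C$. Their total variation distance therefore tends to zero.

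*Step 4: the sign change.* Keep the conditioning of Step 3. The coordinates after the $q$th are standard normal and independent of $U$ and the errors. Apart from these coordinates, the data are equivalent to the two vectors with entries
$$y_i=Y_i-m_*(X_i)-\vartheta X_{i,q+1}=b\,e_1^TA^{-1}u(X_i)+\epsilon_i,\qquad s_i=X_{iq}.$$
By (14), the pairs $((O^Ty)_i,(O^Ts)_i)$ are independent and centered bivariate normal under $\mathbb Q$. Their variances are at least $1$ and $1/3$. Their covariances are
$$\sigma_i=b\,e_1^TA^{-1}(A^{-1}+t_iD)^{-1}e_{r+1}=b\,e_1^T(I+t_iDA)^{-1}e_{r+1}.$$

Expand the last inverse as a geometric series. Since $DA$ is tridiagonal, $e_1^T(DA)^le_{r+1}=0$ for $l<r$. Since $\|t_iDA\|\le3\delta\le1/4$,
$$|\sigma_i|\le b\sum_{l\ge r}(3\delta)^l\le(3\delta)^r\le q^{-k/2}.$$

The sign change replaces each $\sigma_i$ by $-\sigma_i$ and alters nothing else. The Kullback–Leibler divergence between the two laws of the data under $\mathbb Q$ is thus at most $C\sum_i\sigma_i^2\le Cnq^{-k}\to0$. By Pinsker's inequality and Step 3, the law of the data under $\mathbb P$ is within total variation $o(1)$ of its sign-changed version.

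A successful estimator would be within $1/10$ of $\mathcal S_+$ with probability at least $3/4-o(1)$ under the first law, and at most $1/4+o(1)$ under the second. This is a contradiction. □

Smaller departures can be corrected. The next estimator uses a truncated Neumann series, a device familiar from higher-order influence functions (Robins, Li, Tchetgen and van der Vaart, 2008) and from Kong and Valiant (2018).

**Theorem 4.2** *Let $k\ge3$, $1\le q<p$ and $0\le\eta\le1/2$. If the integer $r\ge1$ satisfies $\eta^r\le c/p$, then*
$$n^*(\mathcal M_\eta)\le Cr\,p^{\,k-(k-3)/(2r)}.$$

PROOF. Take $r$ blocks of size $n=C_1p^{k-(k-3)/(2r)}$. Starting from $\hat m_0=0$, set
$$\hat m_j=\hat m_{j-1}+\frac1n\sum_{i\in\text{block }j}\{Y_i-\hat m_{j-1}(X_i)\}K(\cdot,X_i).$$
The operator $TF=\Pi(\pi F)$ on $\mathcal P_k$ has $\|I-T\|\le\eta$. The errors $\Delta_j=\hat m_j-m$ satisfy $\Delta_j=(I-T)\Delta_{j-1}+\xi_j$, where $\xi_j$ is centered given the earlier blocks. By (6),
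$$E[\langle\xi_j,F\rangle^2\mid\text{earlier blocks}]\le\frac{C_0}n(1+\|\Delta_{j-1}\|^2)\|F\|^2.$$
With $N=\dim\mathcal P_k\le Cp^k$, it follows that
$$E\|\Delta_j\|^2\le\tfrac14E\|\Delta_{j-1}\|^2+\frac{C_0N}n\big(1+E\|\Delta_{j-1}\|^2\big).\tag{15}$$

Put $\Lambda=p^{(k-3)/(2r)}\ge1$. For large $C_1$ we have $C_0N/n\le\Lambda/4$, and induction gives $1+E\|\Delta_j\|^2\le2\Lambda^j$. The mean $\bar m=E\hat m_r$ satisfies $\|\bar m-m\|\le\eta^r$. Since $\hat m_r-\bar m=\sum_j(I-T)^{r-j}\xi_j$, the covariance operator of $\hat m_r$ is at most $s^2I$, where
$$s^2=3C_0\Lambda^{r-1}/n=(3C_0/C_1)\,p^{-(k+3)/2}.$$

Compute an independent copy $\hat m_r'$ from $r$ further blocks. Let $\hat\Gamma$ be the symmetric part of $\int\nabla\hat m_r(\nabla\hat m_r')^Td\gamma$. For fixed $F\in\mathcal P_k$, (7) gives
$$E\Big\|\int\nabla(\hat m_r-\bar m)\nabla F^Td\gamma\Big\|_F^2\le s^2\sum_{i,j}\|\partial_i^*\partial_jF\|^2\le k^2ps^2\|F\|^2.$$
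Use this with $F=\hat m_r'$, and for the other copy with $F=\bar m$. Since $E\|\hat m_r'\|^2\le4+Ns^2$,
$$E\|\hat\Gamma-\Gamma(\bar m)\|_F^2\le C(ps^2+p^{k+1}s^4)\le\frac C{C_1p^2}.$$
Also $\|\Gamma(\bar m)-\Gamma(m)\|\le3k\eta^r$. For $C_1$ large and $c$ small, Markov's inequality and the Davis–Kahan theorem show that the $q$ leading eigenvectors of $\hat\Gamma$ succeed. □

## 5 Comparison of Sample Sizes

We first find the cost of estimating the surface to $L^2(\gamma)$ error $1/20$ with probability $3/4$, for $k\ge3$ and large $q$. By (15), a bounded number of blocks of size $Cp^k$ suffices in $\mathcal M_{1/2}$.

Conversely, consider the surfaces $m_*+(x_q+h)/4$, where $h$ is a homogeneous harmonic polynomial of degree $k$ in $x_\circ$ with $\|h\|\le1$. They belong to $\mathcal E_0$ and share one central subspace. At least $2^{N_k}$ of them are pairwise $1/8$ apart, and their $n$-sample Kullback–Leibler divergences are at most $n/8$. By Fano's inequality, $cq^k$ observations are needed, even when the subspace is known.

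PROOF OF THEOREM 1.1. For (a), use $\mathcal E_0\subset\mathcal E_\eta\subset\mathcal E_{1/2}$ with Theorems 3.1 and 3.3. When $k\ge7$ we have $p^{(k+1)/2}\ge p^4$, so both terms in Theorem 3.1 are small at $n=Cp^{(k+1)/2}$.

For (b), the integer $r$ of Theorem 4.1 has order $\log q/\log\log q$, so $q^{k/r}\le(\log q)^C$. The upper bound is Theorem 4.2 with $r$ of order $\log p$, and it holds uniformly in $\eta\le1/2$.

For (c), if $\eta_p=p^{-o(1)}$ then $r\to\infty$ in Theorem 4.1. Otherwise $\eta_p\le p^{-a}$ along a subsequence, for some $a>0$. Theorem 4.2 with $r=\lfloor1/a\rfloor+1$ then gives an exponent strictly below $k$ along that subsequence. □

Table 1 collects the results. For its second row, the integer $r$ in Theorem 4.1 is eventually at least $\max\{k+1,1/(3a)\}$, and Theorem 4.2 applies with $r\le3/(2a)$.

Table 1: Orders of minimax sample sizes, for fixed $k\ge7$ and $q/p\to\rho\in(0,1)$

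| Predictor class | Central subspace | Surface |
|---|---|---|
| Elliptical, $\eta\le1/2$ | $p^{(k+1)/2}$ | $p^k$ |
| General, $\eta=p^{-a}$, $0<a\le1/(2k+4)$ | between $p^{k-3ka-o(1)}$ and $p^{k-(k-3)a/3}$ | $p^k$ |
| General, fixed $\eta\in(0,1/2]$ | $p^k$ up to logarithms | $p^k$ |

**Example 5.1** The separation does not require $q$ to be proportional to $p$. Let $q$ be of order $p^b$ with $0<b<1$, and fix $k>4+2/b$ and $\eta\in(0,1/2]$. By Theorem 3.2, $n^*(\mathcal E_\eta)$ is smaller than $q^k$ by a power of $p$. By Theorem 4.1, $n^*(\mathcal M_\eta)$ is at least $q^k/(\log q)^C$.

## 6 Conclusions

For polynomial surfaces of fixed degree $k\ge7$, with near-normal predictors and $q$ a fixed fraction of $p$, bypassing the surface reduces the sample size from order $p^k$ to order $p^{(k+1)/2}$ under ellipticity. A statistic based on pairs of observations attains this order. Without ellipticity, all but a polylogarithmic part of the saving is lost by every estimator in the worst case.

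This is compatible with the robustness that Li, Zha and Chiaromonte (2004) observed in low dimensions, where the surface is itself cheap to estimate. Nor does it say that every non-elliptical design is difficult. The difficult designs are unknown and are built from the same polynomials as the surface.

Several questions remain open. Our exact order under ellipticity does not cover $k\le6$ or $q=o(p)$. We have not determined the logarithmic factor in Theorem 1.1(b), or the exact exponent for $\eta=p^{-a}$. We also do not know whether a condition weaker than ellipticity, such as linearity of $E(X\mid P_{\mathcal S_{Y|X}}X)$, preserves the square-root saving.
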